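# Exponential Tracking without Excitation for Matched MIMO Systems with Unknown Control Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reference adaptive control of continuous-time linear MIMO plants with unknown matrices. The state is measured, the control matrix has full column rank, and the matching condition holds. Glushchenko and Lastochkin obtained exponential convergence for this problem when there is no disturbance and the closed-loop regressor is finitely exciting. We propose an event-triggered law that needs no excitation, probing signal, parameter bound or disturbance bound. For every bounded reference: 1) without a disturbance, the state stays within a prescribed distance $\varepsilon e^{-\lambda t}$ of the trajectory given by the ideal controller, and the gains change at most $n+m$ times for $n$ states and $m$ inputs; 2) under a disturbance of unknown size $\delta$, the gains change finitely many times, and this distance grows by at most $(1+\varepsilon)^3\Gamma\max\{\delta,\varepsilon\}$, where $\Gamma$ is the peak-to-peak gain of the ideal loop. For reference models with a full-rank input matrix, we also give a plant-independent condition for parameter convergence and show that exact monotonicity of the parameter error obstructs tracking for two classes of adaptive laws.

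**Keywords:** exponential convergence, MIMO systems, unknown control matrix, finite excitation, event-triggered adaptation, bounded disturbances.

## 1. Introduction

Classical model reference adaptive control (MRAC) gives asymptotic tracking for every bounded reference, but it uses sign information about the control matrix $B$. Identification-based schemes avoid this information at the price of an excitation assumption (Roy et al., 2018).

Our starting point is Theorem 1 of Glushchenko and Lastochkin (2022), cited below as GL. It assumes finite excitation (FE) of the vector of states and controls. It then gives boundedness, exponential convergence of the tracking and parameter errors, and element-wise monotonicity of the latter. The gains stay frozen until excitation occurs. Hence the transient depends on the unknown plant, and the state may diverge if FE fails. GL leave open which references provide excitation for the whole class of plants.

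Wang et al. (2025) replace FE by data informativity in discrete time and enforce it by a probing input. Wang et al. (2026) treat continuous time with process noise. They assume an image condition on the data, and their stability result needs a sufficient signal-to-noise ratio. Asymptotic tracking without excitation or sign information is obtained by de Mathelin and Bodson (1995) and, in discrete time, by Xu et al. (2025). Prescribed transient or residual bounds are available from high-gain methods (Miller and Davison, 1991; Ilchmann et al., 2002; Karafyllis and Krstic, 2025), which do not estimate the matching gains.

Two lines of work are closest to our method.

- Karafyllis and Krstic (2018) and Karafyllis et al. (2020) use event-triggered least squares for exponential regulation of undisturbed plants, with plant-dependent overshoot. We borrow their projection update and the dimension count that bounds the number of updates.
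- Yakubovich's method of recurrent objective inequalities, as developed by Sokolov (2018, 2021), gives asymptotically near-optimal tracking in discrete time under an unknown disturbance bound. We borrow the idea of estimating that bound by the least value consistent with the data.

The contribution of this paper is as follows.

1. FE is removed from the boundedness and tracking statements of GL. The transient bound is chosen by the designer and is the same for all plants.
2. The same law nearly recovers, at all times, the worst-case disturbance bound of the ideal controller. Its gains change finitely many times, although the estimates of $B$ are not kept a fixed distance from rank deficiency.
3. For a full-rank reference input matrix, parameter convergence is characterized through the reference and the initial state alone, and the price of exact monotonicity is identified.

We know of no earlier law with properties 1 and 2 for completely unknown $A$ and $B$.

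Section 2 states the problem, Section 3 constructs the law, and Section 4 gives its properties. Section 5 contains examples. All proofs are in the Appendix.

***Notation.*** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ denotes the pseudoinverse. For $W\ge0$, $\lambda_+(W)$ is the least positive eigenvalue, with $\lambda_+(0)=1$.

***Definition 1.*** *A signal $\varphi$ is finitely exciting, $\varphi\in\mathrm{FE}$, if $\int_0^{t_e}\varphi\varphi^{\rm T}ds>0$ for some $t_e>0$.*

Equivalently, no constant $a\neq0$ satisfies $a^{\rm T}\varphi=0$ almost everywhere.

## 2. Problem Statement

Consider the plant and the reference model
$$\dot x=Ax+Bu+d=\Theta\Phi+d,\qquad \Theta=[A\ \ B],\quad \Phi=\begin{bmatrix}x\\u\end{bmatrix},\quad x(0)=x_0, \tag{1}$$
$$\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r. \tag{2}$$
Here $x\in\mathbb R^n$ is measured, $u,r\in\mathbb R^m$, the matrix $A_{ref}$ is Hurwitz, and $r,d\in L_\infty$. Both $\Theta$ and $\delta=\|d\|_\infty$ are unknown, and $\dot x$ is not measured.

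***Assumption 1.*** *$B$ has full column rank, and $A+BK_x=A_{ref}$, $BK_r=B_{ref}$ for some $K_x,K_r$.*

Let $\mathcal M$ be the set of all $\Theta'=[A'\ \ B']$ that satisfy Assumption 1. We call its elements *models*. Each model has a unique *gain* $[K_x'\ \ K_r']^{\rm T}$, and $\theta$ denotes the gain of the plant. The control law is that of GL:
$$u=\hat\theta^{\rm T}(t)\,\omega,\qquad \omega=[x^{\rm T}\ \ r^{\rm T}]^{\rm T}. \tag{3}$$
Put $e_{ref}=x-x_{ref}$, $\tilde\theta=\hat\theta-\theta$ and $\xi=[e_{ref}^{\rm T}\ \ vec^{\rm T}(\tilde\theta)]^{\rm T}$.

The *ideal trajectory* $x^*$ is the solution of (2) that starts at $x_0$. Thus
$$x(t)-x^*(t)=e_{ref}(t)-e^{A_{ref}t}e_{ref}(0).$$
With the ideal controller $\hat\theta\equiv\theta$, the supremum of $\|x-x^*\|$ over time and over disturbances of size $\delta$ equals $\Gamma\delta$, where
$$\Gamma=\max_{\|c\|=1}\int_0^\infty\|e^{A_{ref}^{\rm T}s}c\|\,ds .$$
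Fix $M,\lambda_0>0$ such that $\|e^{A_{ref}t}\|\le Me^{-\lambda_0t}$.

***Goal.*** *Given $\varepsilon>0$ and $\lambda\in(0,\lambda_0)$, find one adaptive law that ensures, for all $\Theta\in\mathcal M$, $x_0$, $r$ and $d$,*
$$\|e_{ref}(t)-e^{A_{ref}t}e_{ref}(0)\|\le\varepsilon e^{-\lambda t}+\Gamma\bar\delta\qquad\forall t\ge0, \tag{4}$$
*where*
$$\bar\delta=(1+\varepsilon)^3\max\big\{\delta,\ \varepsilon\min\{1,\|B^\dagger\|\delta\}\big\}.$$

Note that $\bar\delta=0$ if $\delta=0$, and that $\bar\delta\le(1+\varepsilon)^3\max\{\delta,\varepsilon\}$ for every plant.

## 3. Main Result

The controller keeps a model $\Theta_k\in\mathcal M$ and a tolerance $\tau_k\ge0$. It applies the gain $\hat\theta_k$ of this model on $[t_k,t_{k+1})$, where $t_{k+1}$ is the instant at which the data reject the model. We call $t_1,t_2,\dots$ *events*. Initially $t_0=0$, $\tau_0=0$, and $\Theta_0\in\mathcal M$ is arbitrary.

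Subsection 3.1 defines the misfit of a model. Subsection 3.2 defines the events and the updates. We use the constants
$$a_0=\|A_{ref}\|,\qquad l=\Big(1+\frac2\varepsilon\Big)a_0,\qquad \rho=\frac{\varepsilon}{M}\Big(1+\frac{l+a_0}{\lambda_0-\lambda}\Big)^{-1}.$$

### 3.1 Parameterization

The first regression comes from integrating (1). Define
$$X(t)=\begin{bmatrix}X_x\\X_u\end{bmatrix}=\int_0^t\Phi\,ds,\qquad Z(t)=x(t)-x_0,\qquad W(t)=\frac12\int_0^te^{-s}XX^{\rm T}ds,$$
$$Q_t(\Theta')=\Big(\frac12\int_0^te^{-s}\|Z-\Theta'X\|^2ds\Big)^{1/2}.$$
The function $Q_t^2$ is quadratic in $\Theta'$, so finitely many integrators generate its coefficients.

The second regression uses a filter that is reset at each event. For $t\in[t_k,t_{k+1}]$ let
$$\mathfrak F_k[f](t)=\int_{t_k}^te^{-l(t-s)}f(s)\,ds,\qquad w_k=\mathfrak F_k[1].$$
The signal $\mathfrak F_k[\dot x]=x(t)-e^{-l(t-t_k)}x(t_k)-l\mathfrak F_k[x]$ is available without differentiation. At $t=t_{k+1}$ the controller stores one sample:
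$$\varphi_{k+1}=\mathfrak F_k[\Phi]/w_k,\qquad z_{k+1}=\mathfrak F_k[\dot x]/w_k .$$

The misfit of a matrix $\Theta'$ and the least misfit of a model are
$$J_k(\Theta')=\max\Big\{Q_{t_k}(\Theta'),\ \max_{1\le j\le k}\|z_j-\Theta'\varphi_j\|\Big\},\qquad \delta_k=\inf_{\mathcal M}J_k,$$
with $J_0=0$. We have $\|Z(s)-\Theta X(s)\|\le\delta s$ and $\frac12\int_0^\infty s^2e^{-s}ds=1$. Also, $z_j-\Theta\varphi_j$ is a weighted mean of $d$. Therefore
$$Q_t(\Theta)\le\delta,\qquad \delta_k\le J_k(\Theta)\le\delta,\qquad J_k\le J_{k+1}. \tag{5}$$

A model is *exact at $t_k$* if $J_k(\Theta')=0$, or equivalently if $Z=\Theta'X$ on $[0,t_k]$. Exact models are described by an input-error regression (cf. Sastry and Bodson, 1989). Put $V=Z-A_{ref}X_x$ and
$$\mathcal Y_k=\operatorname{im}B_{ref}+\operatorname{span}\{V(t):t\le t_k\},$$
$$\mathcal A_k=\{(K,L)\in\mathbb R^{m\times n}\times\mathbb R^{m\times n}:\ X_u=KX_x+LV\text{ on }[0,t_k]\},$$
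$$\mathcal G_k=\{[K\ \ LB_{ref}]^{\rm T}:(K,L)\in\mathcal A_k\}.$$
The sets $\mathcal A_k$ and $\mathcal G_k$ are affine.

***Proposition 1.*** *Let Assumption 1 hold.*

1. *The gains of the models exact at $t_k$ are precisely the matrices $[K\ \ LB_{ref}]^{\rm T}$ with $(K,L)\in\mathcal A_k$ and $L$ injective on $\mathcal Y_k$. If such gains exist, they are dense in $\mathcal G_k$.*
2. *If $\delta_k=0$ but no model is exact at $t_k$, then $\lambda_+^{1/2}(W(t_k))\le\|B^\dagger\|\delta$.*

### 3.2 Adaptive Law

Let
$$\sigma_k=\mathfrak F_k[\dot x-A_{ref}x-B_{ref}r],\qquad \mu_k=(1+\varepsilon)\tau_k,\qquad \rho_k(t)=\rho\,2^{-k-1}e^{-\lambda t}.$$
The event $t_{k+1}$ is the first $t>t_k$ at which
$$\max\big\{\|\sigma_k(t)\|-\mu_kw_k(t),\ \ Q_t(\Theta_k)-\mu_k\big\}\ge\rho_k(t). \tag{6}$$
If there is no such instant, the gain $\hat\theta_k$ is kept forever.

At the event $t_k$, $k\ge1$, one of two updates is made.

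**(U1)** If an exact model exists, set $\tau_k=0$. Let $p_k$ be the Frobenius projection of $\hat\theta_{k-1}$ onto $\mathcal G_k$. Choose an exact model $\Theta_k$ whose gain satisfies $\|\hat\theta_k-p_k\|\le\varepsilon2^{-k}$.

**(U2)** Otherwise, set $\tau_k=\max\{\tau_{k-1},\beta_k\}$, where
$$\beta_k=\begin{cases}(1+\varepsilon)\delta_k,&\delta_k>0,\\ \varepsilon\min\{1,\lambda_+^{1/2}(W(t_k))\},&\delta_k=0.\end{cases}$$
Choose any $\Theta_k\in\mathcal M$ with $J_k(\Theta_k)\le\tau_k$.

Update (U1) is possible by Proposition 1, and (U2) is possible because $\tau_k>\delta_k$. A model exact at $t_k$ is exact at all earlier events, so (U1) never follows (U2). Together with (5) and Proposition 1, this gives
$$J_k(\Theta_k)\le\tau_k,\qquad \tau_k\le\tau_{k+1},\qquad (1+\varepsilon)^2\tau_k\le\bar\delta. \tag{7}$$
The left side of (6) is continuous and equals zero at $t_k$. Hence $t_{k+1}>t_k$.

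## 4. Stability Analysis and Some Remarks

The first theorem shows that the goal is achieved. We write $\tilde\theta^{(i)}$ for the $i$th column of $\tilde\theta$, which is the gain error of the $i$th input. The final value of $\tilde\theta$ is denoted by $\tilde\theta_\infty$.

***Theorem 1.*** *Let Assumption 1 hold and $r,d\in L_\infty$. For every $x_0$ and every admissible choice in (U1), (U2), the law (3), (6) has the following properties.*

1. *The number of events is finite, the solution exists on $[0,\infty)$, and $\xi,u\in L_\infty$.*
2. *The bound (4) holds.*
3. *If $d=0$, there are at most $n+m$ events, and $\dot e_{ref}=A_{ref}e_{ref}$ after the last one. Moreover,*
$$\|\tilde\theta^{(i)}(t_a)\|\le\|\tilde\theta^{(i)}(t_b)\|+\varepsilon\qquad\forall t_a\ge t_b,\quad i=1,\dots,m.$$
4. *If $\Phi\in\mathrm{FE}$, then $\alpha=\lambda_{\min}(W(\infty))>0$. If also $4\|B^\dagger\|\bar\delta\le\sqrt\alpha$, then*
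$$\|\tilde\theta_\infty\|\le4\|B^\dagger\|(1+\|\theta\|)\,\bar\delta/\sqrt\alpha.$$
*In particular, if $d=0$ and $\Phi\in\mathrm{FE}$, then $\tilde\theta$ vanishes in finite time and $\xi\to0$ exponentially.*

The condition $\Phi\in\mathrm{FE}$ involves the unknown closed loop. For the present law it can be replaced by a condition on $\omega^*=[x^{*\rm T}\ \ r^{\rm T}]^{\rm T}$, which is known in advance. This is the kind of condition requested in Remark 4 of GL. Put
$$\Omega^*(t)=\int_0^t\omega^*ds,\qquad \alpha_*=\lambda_{\min}\Big(\frac12\int_0^\infty e^{-s}\Omega^*\Omega^{*\rm T}ds\Big),\qquad c_0=1+\|B_{ref}^\dagger\|(1+a_0).$$
Then $\alpha_*>0$ if and only if $\omega^*\in\mathrm{FE}$.

***Theorem 2.*** *In the setting of Theorem 1, let $\operatorname{rank}B_{ref}=m$.*

1. *If $2c_0\big(\varepsilon+(1+\Gamma)\bar\delta\big)\le\sqrt{\alpha_*}$, then $\|\tilde\theta_\infty\|\le4c_0\|K_r\|\bar\delta/\sqrt{\alpha_*}$. Thus, if $d=0$ and $\omega^*\in\mathrm{FE}$, any $\varepsilon\le\sqrt{\alpha_*}/(2c_0)$ gives $\tilde\theta_\infty=0$ for all plants in $\mathcal M$.*
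2. *Let $d=0$ and $\omega^*\notin\mathrm{FE}$. Take any deterministic causal law of the form (3) that keeps $\hat\theta\equiv\hat\theta_0$ when the plant is $\Theta_0$. For some plant in $\mathcal M$, its closed loop has a solution with $\tilde\theta\not\to0$.*

It remains to compare with the monotonicity statement of GL. Element-wise monotonicity implies
$$\|\tilde\theta(t)\|_F\le\|\tilde\theta(0)\|_F\qquad\forall t\ge0. \tag{8}$$
The next theorem shows that the slack $\varepsilon$ in Theorem 1(3) cannot be set to zero. It also shows that a short initial experiment restores element-wise monotonicity.

***Theorem 3.*** *Let $d=0$.*

1. *Let $\operatorname{rank}B_{ref}=m$. Suppose that a deterministic causal adaptive law satisfies (8) for all plants in $\mathcal M$, either (a) under every input, as the law of GL does, or (b) in closed loop, with piecewise constant gains and finitely many updates on bounded intervals. Then, for some plant in $\mathcal M$, some $x_0$ and some constant $r$, the loop closed by (3) has a solution with $e_{ref}\not\to0$.*
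2. *Let Assumption 1 hold, let $(A,B)$ be controllable, and fix $T>0$. Modify the first interval of the proposed law as follows. For $i=0,\dots,m+1$, let $s_i$ be the first time at which $\max\{t/T,\|\sigma_0(t)\|/\rho_0(t)\}$ reaches $i/(m+1)$. Apply $u=0$ on $[s_0,s_1)$ and the $i$th column of $I_m$ on $[s_i,s_{i+1})$, $1\le i\le m$. Put $t_1=s_{m+1}$. Then, for every $r\in L_\infty$, (4) holds, every element of $\tilde\theta$ is nonincreasing in modulus, and $\tilde\theta(t)=0$ for $t\ge T$.*

The method also covers one case of the output-feedback problem raised in the conclusion of GL.

***Corollary 1.*** *Let $\dot\chi=F\chi+Gu+d_0$ with $d_0\in L_\infty$, and let only $x=H\chi\in\mathbb R^m$ be measured. Suppose that the plant is observable and minimum phase, $\det HG\neq0$, and only a bound $N\ge\dim\chi$ is known. In $\Phi$ and $\omega$, replace $x$ by the vector $f$ that stacks*
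$$x,\qquad (p+1)^{-i}x,\qquad (p+1)^{-i}u,\qquad t^{i-1}e^{-t},\qquad i=1,\dots,N,$$
*where $p=d/dt$ and the filters start at zero. Read $A_{ref}x$ as $[A_{ref}\ \ 0]f$ throughout. Then the number of events is finite, $\chi,u\in L_\infty$, and (4) holds with $B=HG$ and $\delta\le C\|d_0\|_\infty$, where $C$ depends on the plant.*

***Remark 1.*** Update (U1) needs only linear algebra. If $\operatorname{rank}B_{ref}=m$, the models are the matrices $[A_{ref}+B_{ref}D_1\ \ B_{ref}D_2]$ with $\det D_2\ne0$. Then (U2) is a convex program in $(D_1,D_2)$, followed if necessary by adding a small multiple of $I$ to $D_2$. For rank-deficient $B_{ref}$, (U2) is rank-constrained, and we claim no efficient algorithm.

***Remark 2.*** For unknown $\delta>0$, the error bound (4) is uniform, but the gains, the input and the number of events are bounded only along each trajectory. If a positive bound $\delta^+\ge\delta$ is known, the gains can be bounded uniformly too. Take $\tau_k\equiv\delta^+$. Among the models with $J_k\le\delta^+$, choose one that minimizes $\|\hat\theta_k-\hat\theta_0\|$ to within $\varepsilon$. The plant is a candidate, so $\|\tilde\theta(t)\|\le2\|\tilde\theta(0)\|+\varepsilon$. Steps 1 and 3 of the proof then give statements 1 and 2 of Theorem 1 with $\bar\delta=(1+\varepsilon)^2\delta^+$.

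***Remark 3.*** As in GL, measurements and rank decisions are assumed exact. No plant-independent lower bound on the time between events is asserted.

## 5. Illustrative Examples

Both examples are computed by hand, with $d=0$.

Let $\dot x=x-u$, $A_{ref}=-1$, $B_{ref}=1$, $r=0$, $x_0=1$ and $\hat\theta_0=(0,1)^{\rm T}$. Here $\theta=(2,-1)^{\rm T}$. Under the law of GL we have $u\equiv0$. Hence FE never occurs, and $x=e^t$.

Under the proposed law, the first event gives the constraint $K+2L=0$. The projection $\hat\theta_1=(-0.4,\,0.2)^{\rm T}$ is admissible and yields $\dot x=1.4x$. The second event adds $K+2.4L=-0.4$, so $\hat\theta_2=\theta$. The squared parameter error takes the values $8$, $7.2$ and $0$, and $|x(t)-e^{-t}|\le\varepsilon e^{-\lambda t}$ throughout.

Now let $m\ge2$, let $r$ be constant, and take the initial gain $[0\ \ I]^{\rm T}$ used in the experiments of GL. With this gain $u=r$ has a fixed direction, so their law never adapts, whatever the plant. If $\operatorname{rank}B_{ref}=m$, Theorem 1 applies with the same initial gain and gives (4) with at most $n+m$ updates.

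## 6. Conclusion

Under Assumption 1, exponential tracking of undisturbed plants needs neither excitation nor knowledge of the plant matrices, and the transient can be prescribed. The same law nearly attains the worst-case disturbance bound of the ideal controller, with finitely many gain updates. Measurement noise, an explicit bound on the number of events under disturbances, and output feedback with higher relative degree remain open for this design.

## Appendix

Let $S_t=\operatorname{im}W(t)=\operatorname{span}\{X(s):s\le t\}$, and let $P_t$ be the orthogonal projector onto $S_t$. Since $\Phi=\dot X$, we have $\varphi_j\in S_{t_j}$. For any matrix $D$, $\operatorname{tr}(DW(t)D^{\rm T})\ge\lambda_+(W(t))\|DP_t\|^2$. The triangle inequality then gives
$$\lambda_+^{1/2}(W(t))\,\|(\Theta'-\Theta'')P_t\|\le Q_t(\Theta')+Q_t(\Theta''). \tag{A1}$$
Every model satisfies
$$Z-\Theta'X=V-B'(X_u-K_x'X_x). \tag{A2}$$

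### Proof of Proposition 1

*Statement 1.* If $\Theta'$ is exact, then (A2) and $B_{ref}=B'K_r'$ give $\mathcal Y_k\subset\operatorname{im}B'$. Hence $L=B'^\dagger$ is injective on $\mathcal Y_k$, $(K'_x,L)\in\mathcal A_k$, and $K_r'=LB_{ref}$.

Conversely, let $(K,L)\in\mathcal A_k$ with $L$ injective on $\mathcal Y_k$. Since $m\le n$, the inverse of $L|_{\mathcal Y_k}$ extends to an injective map $B':\mathbb R^m\to\mathbb R^n$. Then $B'LB_{ref}=B_{ref}$, and $B'LV=V$ on $[0,t_k]$. Thus $[A_{ref}-B'K\ \ B']$ is a model with the stated gain, and it is exact by (A2).

Injectivity on $\mathcal Y_k$ means that a Gram determinant, which is a polynomial in $L$, is nonzero. A polynomial that is nonzero at one point of an affine set is nonzero on a dense subset. This proves density.

*Statement 2.* Write $S=S_{t_k}$ and $P=P_{t_k}$. Take models $\Theta^i$ with $J_k(\Theta^i)\to0$. By (A1), $\Theta^iP$ converges to a matrix $\Theta_*$, and $Q_{t_k}(\Theta_*)=0$. Let $E$ be the restriction of $\Theta_*-[A_{ref}\ \ 0]$ to $S$. Then $EX=V$ on $[0,t_k]$.

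The columns of $\big[(\Theta^i-[A_{ref}\ \ 0])P\ \ \ B_{ref}\big]$ lie in $\operatorname{im}B^i$, so this matrix has rank at most $m$. Its limit has column space $\mathcal Y_k$. Hence $\mathcal Y_k$ lies in some $m$-dimensional subspace $\mathcal Y$.

Suppose that $E(0,v)\neq0$ for every nonzero $(0,v)\in S$. Then $v\mapsto E(0,v)$ extends to an isomorphism $B':\mathbb R^m\to\mathcal Y$. The maps $E$ and $(0,v)\mapsto B'v$ agree on the intersection of their domains. They therefore have a common linear extension $\mathbb R^{n+m}\to\mathcal Y$. Adding $[A_{ref}\ \ 0]$ to it gives an exact model, contrary to the hypothesis.

So $\Theta_*(0,v)=0$ for some $(0,v)\in S$ with $\|v\|=1$. By (A1) and (5),
$$\|B^\dagger\|^{-1}\le\|Bv\|\le\|(\Theta-\Theta_*)P\|\le\delta\,\lambda_+^{-1/2}(W(t_k)).\qquad\blacksquare$$

### Proof of Theorem 1

Between events the plant and (3) form a linear system with bounded forcing. The solution thus exists on $[0,t_\infty)$, where $t_\infty=\lim t_k$ if there are infinitely many events, and $t_\infty=\infty$ otherwise.

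Since $\hat\theta_k$ is the gain of $\Theta_k$,
$$\Theta_k\Phi=A_{ref}x+B_{ref}r\quad\text{on }[t_k,t_{k+1}). \tag{A3}$$
Hence $\sigma_k/w_k=z_{k+1}-\Theta_k\varphi_{k+1}$ at $t_{k+1}$. Whichever term in (6) causes the event, we obtain
$$J_{k+1}(\Theta_k)>(1+\varepsilon)\tau_k. \tag{A4}$$

*Step 1: the bound (4) holds on $[0,t_\infty)$.* Put $y=x-x^*$ and $q=\dot x-A_{ref}x-B_{ref}r$. Then $\dot y=A_{ref}y+q$ and $y(0)=0$. Fix $t<t_\infty$ and a unit vector $c$, and let
$$h(s)=e^{A_{ref}^{\rm T}(t-s)}c,\qquad g=\|h\|.$$
Then $c^{\rm T}y(t)=\int_0^th^{\rm T}q\,ds$ and $|\dot g|\le\|\dot h\|\le a_0g$.

Consider an interval $[t_k,b]$ with $t_k\le t$ and $b=\min\{t,t_{k+1}\}$. On it,
$$q=\dot\sigma_k+l\sigma_k,\qquad 1=\dot w_k+lw_k,\qquad \|\sigma_k\|\le\mu_kw_k+\rho_k,$$
and $\sigma_k,w_k$ vanish at $t_k$. Integration by parts gives
$$\int_{t_k}^bh^{\rm T}q\,ds\le g(b)\|\sigma_k(b)\|+(l+a_0)\int_{t_k}^bg\|\sigma_k\|\,ds,$$
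$$\int_{t_k}^bg\,ds\ge g(b)w_k(b)+(l-a_0)\int_{t_k}^bgw_k\,ds .$$
Since $l+a_0=(1+\varepsilon)(l-a_0)$, it follows that
$$\int_{t_k}^bh^{\rm T}q\,ds\le(1+\varepsilon)\mu_k\int_{t_k}^bg\,ds+g(b)\rho_k(b)+(l+a_0)\int_{t_k}^bg\rho_k\,ds .$$
By $g(s)\le Me^{-\lambda_0(t-s)}$, the sum of the last two terms is at most
$$M\rho\,2^{-k-1}\Big(1+\frac{l+a_0}{\lambda_0-\lambda}\Big)e^{-\lambda t}=\varepsilon2^{-k-1}e^{-\lambda t}.$$
By (7), $(1+\varepsilon)\mu_k\le\bar\delta$. Summing over $k$ and using $\int_0^tg\,ds\le\Gamma$, we get $c^{\rm T}y(t)\le\Gamma\bar\delta+\varepsilon e^{-\lambda t}$. As $c$ is arbitrary, (4) follows. In particular, $x$ is bounded on $[0,t_\infty)$.

*Step 2: if all $\tau_k$ are zero, there are at most $n+m$ events.* In this case $\Theta_k$ and $\Theta_{k+1}$ are both exact at $t_k$, so they agree on $S_{t_k}$. At $t_{k+1}$, the model $\Theta_{k+1}$ is exact, while $\Theta_k$ is not, by (A4). So they differ on $S_{t_{k+1}}$. Each event therefore increases the dimension of a subspace of $\mathbb R^{n+m}$.

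*Step 3: if some $\tau_k$ is positive, the number of events is finite.* Suppose it is infinite. By (7), $\tau_k\uparrow\tau_\infty\in(0,\infty)$.

The spaces $S_{t_k}$ are constant from some index $k_0$ on. Let $P$ be the corresponding projector. Then $J_j(\Theta')=J_j(\Theta'P)$ for all $j$ and $\Theta'$. Applying (A1) at $t_{k_0}$ to $\Theta_k$ and $\Theta$ shows that the sequence $\Theta_kP$ is bounded. For $k\ge j$ we have $J_j(\Theta_k)\le J_k(\Theta_k)\le\tau_\infty$. Hence every limit point $\Theta_*$ of $\Theta_kP$ satisfies
$$J_j(\Theta_*)\le\tau_\infty\qquad\forall j. \tag{A5}$$

We claim that the samples $\varphi_j$ are bounded. Their first $n$ components are bounded by Step 1. If the claim fails, then along a subsequence
$$\|\varphi_{k+1}\|\to\infty,\qquad \frac{\varphi_{k+1}}{\|\varphi_{k+1}\|}\to(0,v),\quad\|v\|=1,\qquad \Theta_kP\to\Theta_* .$$
By (A3), $\Theta_kP\varphi_{k+1}=\Theta_k\varphi_{k+1}$ is a weighted mean of the bounded signal $A_{ref}x+B_{ref}r$. Dividing by $\|\varphi_{k+1}\|$ gives $\Theta_*(0,v)=0$.

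On the other hand, (5) and (A5) give $\|(\Theta_*-\Theta)\varphi_{k+1}\|\le\tau_\infty+\delta$. The same division now gives $\Theta_*(0,v)=Bv\neq0$. This contradiction proves the claim.

Next, $BX_u=Z-AX_x-\int_0^td(s)\,ds$. So $X$ grows at most linearly, and $W$ is bounded on $[0,t_\infty)$. Together with the claim, this shows that the functions $J_j$ have a common Lipschitz constant $C_J$. Along a subsequence with $\Theta_kP\to\Theta_*$, (A4) and (A5) give
$$(1+\varepsilon)\tau_k<J_{k+1}(\Theta_kP)\le\tau_\infty+C_J\|\Theta_kP-\Theta_*\|.$$
In the limit, $(1+\varepsilon)\tau_\infty\le\tau_\infty$, which is impossible.

Thus the number of events is always finite, and $t_\infty=\infty$. The gain takes finitely many values and $x$ is bounded. Statements 1 and 2 follow.

*Step 4: statements 3 and 4.* Let $\Theta_\kappa$ be the final model. Condition (6) fails for all $t>t_\kappa$, and $\rho_\kappa(t)\to0$. Hence
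$$Q_\infty(\Theta_\kappa)\le\mu_\kappa\le\bar\delta,\qquad Q_\infty(\Theta)\le\delta\le\bar\delta. \tag{A6}$$

Let $d=0$. The plant is then an exact model, so only (U1) is used and Step 2 applies. By (A6), $\dot x=\Theta_\kappa\Phi$ almost everywhere. With (A3), this gives $\dot e_{ref}=A_{ref}e_{ref}$ for $t\ge t_\kappa$.

The equations defining $\mathcal A_k$ separate by rows. So $\mathcal G_k$ is a product of $m$ affine sets, one for each column, and it contains $\theta$. Projection onto $\mathcal G_k$ therefore increases no column error, and
$$\|\tilde\theta^{(i)}_k\|\le\|\tilde\theta^{(i)}_{k-1}\|+\varepsilon2^{-k}.$$
Summation over $k$ proves statement 3.

Now let $d$ be arbitrary and $\Phi\in\mathrm{FE}$. No $a\ne0$ satisfies $a^{\rm T}X\equiv0$, so $\alpha>0$. By (A1) at $t=\infty$ and (A6), $\|\Theta_\kappa-\Theta\|\le2\bar\delta/\sqrt\alpha$. The matching equations for $\Theta$ and $\Theta_\kappa$ give
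$$B\tilde\theta_\infty^{\rm T}=(\Theta-\Theta_\kappa)\begin{bmatrix}[I_n\ \ 0]\\ \hat\theta_\kappa^{\rm T}\end{bmatrix}.$$
Therefore
$$\|\tilde\theta_\infty\|\le\frac{2\|B^\dagger\|\bar\delta}{\sqrt\alpha}\big(1+\|\theta\|+\|\tilde\theta_\infty\|\big).$$
The factor in front is at most $1/2$ by hypothesis, and statement 4 follows. $\blacksquare$

### Proof of Theorem 2

Since $\operatorname{rank}B_{ref}=m$, the models correspond one-to-one to the gains with nonsingular $K_r'$, through
$$B'=B_{ref}K_r'^{-1},\qquad A'=A_{ref}-B'K_x'. \tag{A7}$$

*Statement 1.* Write $\|f\|_w^2=\frac12\int_0^\infty e^{-s}\|f\|^2ds$ and $\Psi=[X_x^{\rm T}\ \ (B_{ref}^\dagger V)^{\rm T}]^{\rm T}$. By (A2) and (A7), every model with gain $\theta'$ satisfies
$$\theta'^{\rm T}\Psi-X_u=K_r'B_{ref}^\dagger(Z-\Theta'X).$$
Subtract these identities for $\Theta_\kappa$ and $\Theta$. By (A6),
$$\|\tilde\theta_\infty^{\rm T}\Psi\|_w\le c_0\bar\delta\,\big(2\|K_r\|+\|\tilde\theta_\infty\|\big).$$

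With $y=x-x^*$, we have $V=y-A_{ref}\int_0^ty\,ds+B_{ref}\int_0^tr\,ds$. Hence
$$\Psi-\Omega^*=\begin{bmatrix}\int_0^ty\,ds\\ B_{ref}^\dagger\big(y-A_{ref}\int_0^ty\,ds\big)\end{bmatrix},$$
and (4) gives $\|\Psi-\Omega^*\|_w\le c_0(\varepsilon+\Gamma\bar\delta)$. Also, $\|\tilde\theta_\infty^{\rm T}\Omega^*\|_w\ge\sqrt{\alpha_*}\|\tilde\theta_\infty\|$. Combining the three estimates,
$$\Big(\sqrt{\alpha_*}-c_0\big(\varepsilon+(1+\Gamma)\bar\delta\big)\Big)\|\tilde\theta_\infty\|\le2c_0\|K_r\|\bar\delta .$$
The bracket is at least $\sqrt{\alpha_*}/2$, which proves the statement.

*Statement 2.* Take $a\neq0$ with $a^{\rm T}\omega^*=0$ almost everywhere. For the plant $\Theta_0$, the law produces $x=x^*$ and $u=\hat\theta_0^{\rm T}\omega^*$. For small $b\in\mathbb R^m\setminus\{0\}$, the matrix $\theta=\hat\theta_0+ab^{\rm T}$ is the gain of another plant, by (A7). Since $\theta^{\rm T}\omega^*=u$, the same signals solve the closed loop of this plant. Along them, $\tilde\theta\equiv-ab^{\rm T}\ne0$. $\blacksquare$

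### Proof of Theorem 3

*Statement 1.* Take $v\in\mathbb R^m\setminus\{0\}$ and put
$$x_0=-A_{ref}^{-1}B_{ref}v\neq0,\qquad r\equiv-\frac{\|x_0\|^2}{\|v\|^2}v,\qquad \psi=\begin{bmatrix}x_0\\v\end{bmatrix},\qquad \omega_0=\begin{bmatrix}x_0\\r\end{bmatrix}.$$
Then $\psi^{\rm T}\omega_0=0$. Let $u_0=\hat\theta^{\rm T}(0)\omega_0$, and consider the plants (A7) with $\theta^{\rm T}\psi=u_0$. Since $x_0\ne0$, a small change of $K_r$ can be compensated by a small change of $K_x$. So their gains are dense in the affine set $\{\theta:\theta^{\rm T}\psi=u_0\}$. All these plants have the trajectory $x\equiv x_0$, $u\equiv u_0$, because
$$Ax_0+Bu_0=A_{ref}x_0+B_{ref}v=0.$$

Suppose that the law has seen this trajectory on $[0,t]$. Then $D=\hat\theta(t)-\hat\theta(0)$ is the same for all these plants. By (8) and density,
$$\|D\|_F^2+2\operatorname{tr}\big(D^{\rm T}(\hat\theta(0)-\theta)\big)\le0\quad\text{whenever }\theta^{\rm T}\psi=u_0 .$$
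An affine function bounded above on an affine set is constant on it. Hence $D=\psi c^{\rm T}$ for some $c\in\mathbb R^m$, and $\hat\theta^{\rm T}(t)\omega_0=u_0$.

In case (a) this holds for every $t$ directly. In case (b) it holds by induction over the updates. In both cases the constant trajectory solves the closed loop, and $e_{ref}\to A_{ref}^{-1}B_{ref}(r-v)\neq0$.

*Statement 2.* By continuity, $0=s_0<s_1<\dots<s_{m+1}\le T$. Suppose that $a^{\rm T}x+b^{\rm T}u=0$ almost everywhere on $[0,t_1]$. The state is continuous and the jumps of $u$ span $\mathbb R^m$, so $b=0$. Differentiating $a^{\rm T}x=0$ shows that the pair $(A^{\rm T}a,B^{\rm T}a)$ has the same property as $(a,b)$. By induction, $a^{\rm T}A^jB=0$ for all $j\ge0$, and controllability gives $a=0$.

Thus $W(t_1)>0$, and the only exact model is $\Theta_1=\Theta$. No further event occurs. Each element of $\tilde\theta$ is constant before $t_1$ and zero afterwards. Step 1 of the proof of Theorem 1 uses only $\|\sigma_0\|\le\rho_0$ on the first interval, so (4) remains valid. $\blacksquare$

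### Proof of Corollary 1

Choose $L_0$ so that all eigenvalues of $F-L_0H$ equal $-1$. Apply variation of constants to
$$\dot\chi=(F-L_0H)\chi+Gu+L_0x+d_0.$$
It shows that $\chi$ is a constant matrix times $f$, plus a stably filtered version of $d_0$. Hence $\dot x=Af+Bu+d$ with a constant matrix $A$, with $B=HG$, and with $\|d\|_\infty\le C\|d_0\|_\infty$. Since $B$ is invertible, the equations $A+BK_x=[A_{ref}\ \ 0]$ and $BK_r=B_{ref}$ are solvable.

Proposition 1 and Steps 1 and 2 apply with the longer regressor, and $\dim f+m$ replaces $n+m$. Step 3 needs, in addition, that $f$ is bounded on $[0,t_\infty)$.

By Step 1, $x$ is bounded there. Since $\det HG\neq0$, the plant has coordinates $(x,\zeta)$ in which $\zeta$ is driven only by $x$ and $d_0$. The state matrix of $\zeta$ is Hurwitz by the minimum-phase assumption, so $\chi$ is bounded. Then
$$B(p+1)^{-1}u=(p+1)^{-1}\big[\dot x-HF\chi-Hd_0\big]$$
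is bounded, and so is $f$. Step 3 now gives finitely many events. Finally, $u=\hat\theta^{\rm T}[f^{\rm T}\ \ r^{\rm T}]^{\rm T}$ is bounded. $\blacksquare$
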